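# Innovated Sample Conversion and the Equivalence of Ultra-Large Precision and Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying a Gaussian vector by its precision matrix $\Omega$ gives a vector with covariance matrix $\Omega$. Fan and Lv estimated this innovated transformation in order to treat precision matrix estimation as covariance matrix estimation. We show that the conversion can be carried out for the entire sample, even though $\Omega$ is unknown and the dimension $p$ may far exceed the sample size $n$. Suppose that $\Omega$ has bounded spectrum, at most $K$ links per node, and no link weaker than a large multiple of $\{(\log p)/n\}^{1/2}$. Then $n$ observations from $N(0,\Omega^{-1})$ can be turned into $n-n^{2/3}K^{1/3}(\log p)^{O(1)}$ independent observations from $N(0,\Omega)$, and conversely, with total variation error below any given power of $1/p$. The construction also yields an efficient estimator of all link strengths that is jointly normal in total variation. The loss $n^{2/3}K^{1/3}$ is optimal up to the logarithmic factor. If weaker links are allowed and $p\ge n^{2+\gamma}$, not even one innovated observation can be produced.

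*Keywords:* Gaussian graphical model, precision matrix, innovated transformation, Le Cam deficiency, efficiency, sparsity.

## 1. Introduction

Networks in genomics and finance often have many more nodes than there are observations. For Gaussian data, the links are the nonzero entries of the precision matrix $\Omega$. Inference on a sparse precision matrix has developed largely apart from inference on a sparse covariance matrix. Each covariance has an unbiased sample version that can be thresholded [1]. The entries of $\Omega$ are instead reached through penalized regression or constrained optimization, with a bias correction when inference is the goal [6, 12, 18].

Fan and Lv [7] proposed to join the two problems. If $\mathbf x\sim N(0,\Omega^{-1})$, then the innovated vector $\Omega\mathbf x$, used earlier in [8], has law $N(0,\Omega)$. Their method ISEE estimates the innovated data and handles the result as if it were a sample from that law. They justified this for entrywise estimation and graph recovery.

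Their proposal raises a more basic question. Can one produce an actual sample from $N(0,\Omega)$ without knowing $\Omega$? If so, every estimator, test and confidence set for sparse covariance matrices carries over to graphical models together with its guarantee. Learning the distribution first is not an option, since that takes a sample size of order at least $p$.

In this paper we answer the question with a procedure called innovated sample conversion (ISC). It works in both directions and retains a fraction $1-o(1)$ of the observations. It allows $p$ to grow exponentially in a small power of $n$, and it allows the degree $K$ to be as large as $n/(\log p)^{O(1)}$. To our knowledge, no comparison of these two models in the sense of Le Cam [14] was available for $p>n$. We also determine, up to logarithmic factors, how many observations must be lost, and we find the order of link strength below which conversion is impossible.

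Section 2 describes ISC and relates it to earlier work. Section 3 states the results, Section 4 gives applications, and Section 5 lists open questions. The proofs are in the two appendices.

## 2. Innovated sample conversion in ultra-large Gaussian graphical models

### 2.1. Model setting

Fix $M>1$ and let $K\ge1$. Let $\mathcal G(M,K,\omega_0)$ consist of the symmetric $p\times p$ matrices with spectrum in $[M^{-1},M]$ and at most $K$ nonzero off-diagonal entries per row, each of magnitude at least $\omega_0$. The graph is unknown. Define the deficiency
$$
\mathfrak d(n,m)=\inf_{\mathcal T}\ \sup_{\Omega\in\mathcal G(M,K,\omega_0)}\mathrm{TV}\big\{\mathcal T N(0,\Omega^{-1})^{\otimes n},\ N(0,\Omega)^{\otimes m}\big\},
$$
where $\mathcal T$ ranges over Markov kernels that do not depend on $\Omega$. Define $\mathfrak d'(n,m)$ in the same way with the two normal laws exchanged. As in [7], $p$ stands for $\max(p,n)$ in logarithms and error bounds.

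We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the inner product $\langle A,B\rangle=\mathrm{tr}(A^TB)$. Let $E=\mathrm{supp}(\Omega)$, diagonal included, and let $\mathcal L$ be the space of symmetric matrices supported on $E$. When $E$ is known, one observation from either model has the same Fisher information $\mathcal I(\Omega)$, given by
$$
\langle u,\mathcal I(\Omega)u\rangle=\tfrac12\|\Omega^{-1/2}u\,\Omega^{-1/2}\|_F^2,\qquad u\in\mathcal L .
$$

### 2.2. Innovated sample conversion

Substituting an independent pilot $\widehat\Omega=\Omega-\Delta$ in the innovated transformation fails. The vector $\widehat\Omega\mathbf x$ has covariance $\widehat\Omega-\Delta+O(\|\Delta\|^2)$, whereas the target is $\widehat\Omega+\Delta$. Even after the sign is repaired, the higher-order terms accumulate over the $p$ nodes and are visible in total variation.

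Our main tool removes all of these terms. Given a known polynomial map $F$, it returns $F(\Omega)$ plus isotropic Gaussian noise, at a level governed by the slope of $F$ and only logarithmically by the dimension.

The idea is as follows. Suppose that $F$ has degree $j$ and that $Z$ is an estimate whose error $Z-\Omega$ is the terminal value of a continuous martingale. The polynomial
$$
F(x)+j^{-1}DF(x)(Z-x)
$$
has degree at most $j-1$, and its value at $\Omega$ is $F(\Omega)$ plus a martingale. Adding noise with the complementary covariance would make that martingale exactly Gaussian. This noise depends on $\Omega$ and cannot be generated directly. It is, however, essentially another known polynomial evaluated at $\Omega$, and we prove that its slope is much smaller. We can therefore treat it in the same way, and the recursion converges.

### 2.3. Conversion procedure

ISC has three steps.

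a) (*Recovery of graph*) Estimate $E$. Set aside a vanishing fraction of the sample for a pilot $\widehat\Omega$ and for the tool above.

b) (*Gaussianization*) Extend the remaining data to a diffusion whose drift is approximately linear in $\Omega-\widehat\Omega$, and compute its score. Cancel the nonlinear part with the tool. The result is a normal estimate $\widetilde\Omega$.

c) (*Regeneration*) From $\widetilde\Omega$, simulate a linear diffusion whose endpoint has the target covariance to first order. Supply all higher orders with the tool.

### 2.4. Comparisons with existing results

The closest conversion result is due to Brennan and Bresler [3]. They pass between covariance $\Sigma$ and covariance $\Sigma^{-1}$ by inverting the sample covariance matrix, which is valid for $n\gg p^3$. Butucea, Meister and Rohde [4] Gaussianize covariance models with $d$ parameters when $d^{10}$ is small relative to the length of the data vector. Sarkar et al. [19] prove a Bernstein–von Mises theorem for decomposable graphs of bounded degree when $p^2(\log p)^3=o(n)$. None of these covers $p>n$ in our setting.

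Ren et al. [18] obtain asymptotic normality of a single entry of $\Omega$ for $K=o(n^{1/2}/\log p)$, with no condition on link strength. Under such a condition, we obtain joint normality of all entries for $K$ nearly as large as $n$.

Lou, Bresler and Pananjady [15] transform a scalar $N(\theta,1)$ observation into approximately $N(f(\theta),\sigma^2)$ using signed kernels. Our tool plays the same role for non-Gaussian data and for maps that couple all coordinates, and its construction is different.

Several ingredients are classical. These include localization by sample splitting [17], unbiased estimation of polynomials from independent replicates [9, 13], and completion of the quadratic variation of a martingale, as in proofs of martingale central limit theorems [2].

### 2.5. Computation

ISC manipulates polynomials of degree $O\{(\log p)^4\}$ and includes a conditional simulation step. We make no claim that it is scalable. Our results concern the information contained in the two models.

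## 3. Asymptotic efficiency of innovated sample conversion

### 3.1. Technical conditions

Fix $\delta>0$ and put $\lambda=\{(\log p)/n\}^{1/2}$.

**Condition 1.** $\varepsilon_n=(K/n)^{1/3}(\log p)^{18}\to0$.

**Condition 2.** $\omega_0\ge C_0\lambda$ for a sufficiently large constant $C_0=C_0(M,\delta)$.

For comparison, [7] assumes $K^{1+\alpha}\lambda=o(1)$ and $\omega_0\ge CK^\alpha\lambda$, where $\alpha\in[0,1/2]$ comes from a cone invertibility factor. Our conditions are weaker in $K$ and $\omega_0$, but stronger in $\log p$. The exponent 18 has not been optimized. Condition 2 is used only to find $E$, and it can be dropped when the graph is known.

### 3.2. Main results

**Theorem 1.** *Under Conditions 1–2, for every $m\le(1-\varepsilon_n)n$,*
$$
\mathfrak d(n,m)+\mathfrak d'(n,m)=O(p^{-\delta}).
$$

The intermediate output of ISC is of separate interest.

**Theorem 2.** *Under Conditions 1–2, $n$ observations from either model yield randomized estimators $(\widehat\Omega,\widetilde\Omega)$ with the following property. Uniformly over $\mathcal G(M,K,\omega_0)$, their joint law is within $O(p^{-\delta})$ in total variation of a law under which $\|\widehat\Omega-\Omega\|\le\varepsilon_n$ and*
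$$
\widetilde\Omega\mid\widehat\Omega\ \sim\ N\Big(\Omega,\ \big\{(1-\varepsilon_n)\,n\,\mathcal I(\widehat\Omega)\big\}^{-1}\Big)\quad\text{on }\mathcal L .
$$

The covariance operator here is observable. It is within a factor $1+O(\varepsilon_n)$ of the Cramér–Rao bound of an oracle who knows the graph. The approximation holds for all Borel sets, in a space of dimension at least $p$.

### 3.3. Optimality

**Theorem 3.** *Assume Condition 1.*

a) (Loss of observations) *There is $c_0=c_0(M)>0$ such that $\mathfrak d(n,m)\to1$ whenever $p\ge n^{15}$, $\omega_0\le c_0K^{-1/2}$ and $m\ge n-c_0n^{2/3}K^{1/3}$.*

b) (Weak links) *For each $\gamma>0$ there is $c_\gamma>0$ such that $\mathfrak d(n,1)\to1$ whenever $p\ge n^{2+\gamma}$ and $\omega_0\le c_\gamma\lambda$.*

Theorem 1 and part a show that the price of conversion is $n^{2/3}K^{1/3}$ observations, up to a power of $\log p$. Part b reveals an all-or-nothing effect. As $\omega_0/\lambda$ decreases from a large constant to a small one, the number of obtainable innovated observations falls from $n-o(n)$ to zero.

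## 4. Applications of innovated sample conversion

### 4.1. Transfer of procedures

Consider any decision problem on $\mathcal G(M,K,\omega_0)$ with loss in $[0,1]$, and let $m=\lfloor(1-\varepsilon_n)n\rfloor$. Applying a covariance procedure to the output of ISC changes its risk by $O(p^{-\delta})$, uniformly in $\Omega$. The minimax risks of the two models therefore satisfy
$$
R^{\rm prec}_n\le R^{\rm cov}_m+O(p^{-\delta}),\qquad R^{\rm cov}_n\le R^{\rm prec}_m+O(p^{-\delta}).
$$
On this class, an upper or lower bound needs to be proved in only one of the models.

### 4.2. Simultaneous confidence regions

By Theorem 2, the law of $\widetilde\Omega-\Omega$ can be simulated. This gives confidence regions in any norm, including the spectral and Frobenius norms, with coverage error $O(p^{-\delta})$.

### 4.3. Portfolio management

The minimum variance of a fully invested portfolio is $1/(\mathbf 1^T\Omega\mathbf 1)$. This functional aggregates all links, so small entrywise biases can dominate its sampling error. Theorem 2 gives a normal confidence interval for $\mathbf 1^T\Omega\mathbf 1$ of relative length $O[\{K/(np)\}^{1/2}]$, because $|E|\le p(K+1)$ and $\mathbf 1^T\Omega\mathbf 1\ge p/M$.

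## 5. Discussions

When links are detectable, the sparse precision and sparse covariance models are the same statistical problem, up to a vanishing fraction of the sample. It would be useful to find a scalable implementation and the correct power of $\log p$. The case of weak links with $n\le p\le n^2$ also remains open.

## Appendix A. Proofs of main results

### A.1. Notation and two propositions

Throughout, $n$ is large, and $C,c>0$ depend only on $M$ unless stated otherwise. Let $\ell=\lceil C_*\log p\rceil$. A quantity is *negligible* if its norm is at most $p^Ce^{-c\ell}$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. The constant $C_*=C_*(M,\delta)$ is chosen last, so large that all negligible quantities below are at most $p^{-\delta-10}$. Set
$$
\epsilon=(\ell^{52}K/n)^{1/3},\quad r=\epsilon\ell^{-8},\quad \rho=r\ell^{-3}K^{-1/2},\quad \tau=\rho\ell^{-11}=\ell^4(\epsilon n)^{-1/2},\quad q=\ell^2 .
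$$
Note that $\epsilon=o(\varepsilon_n)$.

By Lemma 4, the full sample identifies $E$ with probability $1-O(p^{-\delta})$. On that event, a procedure run with the estimated support coincides with the same procedure run with $E$. We may therefore assume that $E$ is known in Theorems 1–2. A procedure returns zero if one of its operations is undefined.

Let $\mathcal L'$ be the space of all matrices supported on $E$. Let $\mathcal P$ and $\Pi$ be the orthogonal projections onto $\mathcal L'$ and $\mathcal L$. For a matrix $Y$ with $p$ columns, let $\nu(Y)=\max_j\|Y_{E_j}\|$, where $Y_{E_j}$ keeps the columns $i$ with $(i,j)\in E$. Working column by column gives
$$
\|Yu\|_F\le\nu(Y)\|u\|_F,\qquad u\in\mathcal L'. \tag{1}
$$

Polynomials are defined on $\mathcal L$, have real coefficients, and are extended to complex arguments. Transposition never includes conjugation. All underlying Euclidean spaces have dimension at most $p^2$. Let $W,W_1,W_2$ be independent standard normal vectors in $\mathcal L$, and put $\xi=\Omega+\rho(W_1+iW_2)$. For an operator-valued polynomial $A$ with directional derivatives $\partial_uA$, define
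$$
|A|_x=\|A(x)\|+\rho\sup_{\|u\|_F\le1}\|\partial_uA(x)\|_F,
$$
$$
[A]_k=(\mathbb E_\xi\|A(\xi)\|^k)^{1/k},\qquad [A]^*_k=(\mathbb E_\xi|A|_\xi^k)^{1/k}.
$$
Here $u$ may be complex, and the coefficients of $A$ are held fixed in the expectations. We have $|AB|_x\le|A|_x|B|_x$ and $|A^T|_x=|A|_x$. Circular symmetry gives $\mathbb E_\xi A(\xi)=A(\Omega)$, so $\|A(\Omega)\|\le[A]_k$. These norms are used only in the analysis.

A *probe* is a randomized statistic $(Z,V)$, where $Z\in\mathcal L$ and $V$ is a polynomial of degree at most $\ell^3$ with values in the symmetric operators on $\mathcal L$. We require a continuous martingale $\mathcal M$ on $[0,1]$, started at zero and not necessarily observable, such that w.h.p.
$$
Z-\Omega-\mathcal M_1\ \text{ and }\ V(\Omega)-\langle\mathcal M\rangle_1\ \text{ are negligible},\qquad [V]_q^*\le\tau^2. \tag{2}
$$
Here $\langle\mathcal M\rangle$ is the operator-valued quadratic variation, or bracket.

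**Proposition 1.** *In either model, a probe can be computed from at most $\epsilon n/\ell^6$ observations.*

**Proposition 2.** *Let $F$ be a known polynomial of degree at most $\ell^3$ with values in a Euclidean space, and let $\Lambda>0$ and $\sigma\ge\ell^3\tau\Lambda$ be known. From $\ell^5$ independent probes one can compute a vector whose law is at negligible total variation distance from $N(F(\Omega),\sigma^2I)$ whenever $[DF]_q\le\Lambda$.*

Both propositions, and the lemmas cited below, are proved in Appendix B.

### A.2. Proofs of Theorems 1 and 2

Let the data have covariance $\Omega^\eta$, where $\eta=\pm1$. Form $2\ell^5+1$ independent probes. This leaves $n_1\ge(1-\epsilon)n$ observations.

Let $\widehat\Omega$ be the statistic $Z$ of one probe. By Lemmas 1(a) and 2(b), w.h.p. $\|\widehat\Omega-\Omega\|\le C\tau(K\ell)^{1/2}\le r$. Condition on such a pilot, and write
$$
\Delta=\Omega-\widehat\Omega,\qquad \bar u=\widehat\Omega^{-1/2}u\,\widehat\Omega^{-1/2},\qquad H=\bar\Delta,\qquad h(x)=\widehat\Omega^{-1/2}x\,\widehat\Omega^{-1/2}-I,\qquad \widehat{\mathcal I}=\mathcal I(\widehat\Omega).
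$$
Then $cI\preceq\widehat{\mathcal I}\preceq CI$, and $\|h(x)\|\le Cr$ whenever $\|x-\Omega\|\le r$.

*Part 1 (Gaussianization).* Multiply the remaining data matrix on the right by $\widehat\Omega^{-\eta/2}$. The resulting matrix $R$ has row covariance $I+\Theta$, where $\Theta=(I+H)^\eta-I$. Put $R_t=tR+\beta_t$, where $\beta$ is a matrix of independent standard Brownian bridges.

The rows of $R_t$ have covariance function $s(I+t\Theta)$ for $s\le t$. The same is true of $\{\int_0^t dB_s(I+s\Theta)^{-1}\}(I+t\Theta)$ for a standard Brownian motion $B$. Hence
$$
dR_t=\eta R_t\phi_t(H)\,dt+dB_t,\qquad \phi_t(z)=z/(1+t'z),
$$
where $t'=t$ if $\eta=1$ and $t'=1-t$ if $\eta=-1$.

Define the observable vector $T\in\mathcal L$ and symmetric operator $Q$ by
$$
\langle T,u\rangle=\eta\int_0^1\langle R_t\bar u,dR_t\rangle,\qquad \langle u,Qu\rangle=\int_0^1\|R_t\bar u\|_F^2\,dt .
$$
Let $\phi_{t,\ell}$ be the Taylor polynomial of $\phi_t$ of degree $\ell$. Define the observable $\mathcal L$-valued polynomial $F$ by
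$$
\langle F(x),u\rangle=n_1\langle\widehat{\mathcal I}(x-\widehat\Omega),u\rangle-\int_0^1\big\langle R_t\bar u,\,R_t\phi_{t,\ell}(h(x))\big\rangle\,dt .
$$
Up to an error that is negligible w.h.p., we have $T=n_1\widehat{\mathcal I}\Delta-F(\Omega)+\mathcal M_1$, where $\mathcal M$ is a continuous martingale with terminal bracket $Q$.

By Lemma 1(c) and Minkowski's inequality, $\|Q-n_1\widehat{\mathcal I}\|$ has $L_q$-norm at most $Cnr$. In particular, $Q\preceq(1+\epsilon)n_1\widehat{\mathcal I}$ w.h.p. Let $g$ be an independent standard normal vector. Lemma 2(a) shows that, w.h.p. and up to a negligible error,
$$
T+\{(1+\epsilon)n_1\widehat{\mathcal I}-Q\}^{1/2}g=n_1\widehat{\mathcal I}\Delta-F(\Omega)+\zeta,\qquad \zeta\sim N\big(0,(1+\epsilon)n_1\widehat{\mathcal I}\big). \tag{3}
$$

We next bound the slope of $F$. Fix a complex $x$ with $\|x-\Omega\|\le r$, and write $h=h(x)$. The operator $DF(x)$ equals $n_1\widehat{\mathcal I}-Q$ plus the time integrals of the bilinear forms
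$$
(u,v)\mapsto\langle R_t\bar u,\,R_th^i\bar v h^j\rangle,\qquad i+j\ge1,
$$
with coefficients bounded by one. By (1), Lemma 1(b) and the Cauchy–Schwarz inequality, each form has norm at most $Cn\|h\|^{i+j}$ in $L_q$. Summing these bounds and applying Lemma 3(e) gives $[DF]_q\le Cnr$ w.h.p.

Apply Proposition 2, conditionally on everything used so far, with
$$
\sigma=C\ell^3\tau nr=C(\epsilon n)^{1/2}/\ell ,
$$
and add its output to (3). This cancels $F(\Omega)$. The new independent normal noise also absorbs the negligible error, at negligible cost in total variation. Since $\sigma^2I\preceq\epsilon n_1\widehat{\mathcal I}$, the sum is normal with mean $n_1\widehat{\mathcal I}\Delta$ and a known covariance bounded by $(1+2\epsilon)n_1\widehat{\mathcal I}$.

Multiply by $(n_1\widehat{\mathcal I})^{-1}$, add $\widehat\Omega$, and add suitable independent normal noise. Up to negligible total variation error, we obtain
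$$
\widetilde\Omega\sim N\big(\Omega,(n_2\widehat{\mathcal I})^{-1}\big),\qquad n_2=(1-3\epsilon)n. \tag{4}
$$
Adding further noise to replace $3\epsilon$ by $\varepsilon_n$ proves Theorem 2.

*Part 2 (Regeneration).* It suffices to produce $m=\lfloor(1-6\epsilon)n\rfloor$ observations. Put $a=-\eta/(1-\epsilon)$. For an arbitrary $\Delta\in\mathcal L$, consider the $m\times p$ diffusion
$$
dY_t=aY_t\bar\Delta\,dt+dB_t,\quad Y_0=0,\qquad \langle u,Q_tu\rangle=a^2\int_0^t\|Y_s\bar u\|_F^2\,ds .
$$
Let $t_*=1\wedge\inf\{t:Q_t\not\preceq n_2\widehat{\mathcal I}\}$. Suppose that we observe the path up to $t_*$, together with $(n_2\widehat{\mathcal I}-Q_{t_*})^{1/2}\Delta+g$ for a new standard normal $g$.

By Girsanov's theorem, the likelihood ratio against $\Delta=0$ is
$$
\exp\big\{\langle T',\Delta\rangle-\tfrac12n_2\langle\Delta,\widehat{\mathcal I}\Delta\rangle\big\}
$$
for a statistic $T'$. This ratio integrates to one for every $\Delta$, so $T'\sim N(n_2\widehat{\mathcal I}\Delta,n_2\widehat{\mathcal I})$. Moreover, $T'$ is sufficient. We can therefore simulate the stopped path from (4), by drawing it from its conditional law given $T'=n_2\widehat{\mathcal I}(\widetilde\Omega-\widehat\Omega)$.

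At the true $\Delta$, the unstopped process has row covariance $\int_0^te^{2asH}ds=tI+O(r)$. Since $a^2m\le(1-4\epsilon)n$, Lemma 1(c) gives $Q_1\preceq n_2\widehat{\mathcal I}$ w.h.p. So w.h.p. $t_*=1$ and we obtain $Y_1$. Its rows have covariance $\varphi(H)$, where $\varphi(z)=(e^{2az}-1)/(2az)$.

Now let
$$
\psi(z)=\big[\{(1+z)^{-\eta}-\epsilon\}/\varphi(z)\big]^{1/2}.
$$
This function is analytic and bounded on a fixed disc around zero, and the choice of $a$ gives $\psi'(0)=0$. Let $\psi_\ell$ be its Taylor polynomial of degree $\ell$, and set $F(x)=Y_1\psi_\ell(h(x))$.

Then $DF(x)v$ is a sum of terms $Y_1h^i\bar vh^j$ with $i+j\ge1$ and coefficients at most $C^{i+j}$. As in Part 1, $[DF]_q\le Crn^{1/2}$ w.h.p. Since $C\ell^3\tau rn^{1/2}=C\epsilon^{1/2}/\ell$, Proposition 2 applies with $\sigma^2=\epsilon$ and the remaining probes.

Up to negligible total variation error, the output is $Y_1\psi(H)+\epsilon^{1/2}G$, with $G$ an independent standard normal matrix. Its rows are independent and normal with covariance
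$$
\varphi(H)\psi(H)^2+\epsilon I=(I+H)^{-\eta}.
$$
Multiplying on the right by $\widehat\Omega^{-\eta/2}$ gives row covariance $\Omega^{-\eta}$, whatever the value of the pilot. This proves Theorem 1. ∎

### A.3. Proof of Theorem 3

*Part a.* We construct a statistic of $(\Omega,Y)$ whose mean is nonnegative when $Y$ is the output of any kernel, but negative when $Y$ is a true innovated sample.

Let $n_0=\lceil c_0n^{2/3}K^{1/3}\rceil$. By monotonicity we may take $m=n-n_0$. Let $k$ be the largest power of two not exceeding $K+1$, and let $\mathsf H$ be the symmetric Sylvester–Hadamard matrix of order $k$. Put $\Omega_0=I+\frac12(1-M^{-1})k^{-1/2}\mathsf H$.

Give $\Omega$ the prior with $\lfloor p/k\rfloor$ independent diagonal blocks $\Omega_l\sim\mathrm{Wishart}_k(n_0,\Omega_0/n_0)$, completed by an identity block. Condition 1 implies $n_0\gg k\log p$. Hence, with probability tending to one, all blocks are within $o(1)$ of $\Omega_0$ in operator norm and within $o(k^{-1/2})$ entrywise. On this event $\Omega\in\mathcal G(M,K,\omega_0)$ if $c_0$ is small.

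Put $n_+=n+n_0$ and $n_-=m-k-1$. By conjugacy, given the data $X$, the blocks are independent with laws $\mathrm{Wishart}_k(n_+,\Psi_l/n_+)$ for positive definite matrices $\Psi_l=\Psi_l(X)$.

For a partition $\kappa$ of an integer at most four, give the cell in row $i$ and column $j$ the content $z=2(j-1)-(i-1)$. Let $\mathcal Z_\kappa$ be the zonal polynomial normalized by $\mathcal Z_\kappa(I_k)=\prod_{z\in\kappa}(k+z)$. For $S\sim\mathrm{Wishart}_k(d,\Psi)$ with $d>k+7$ and symmetric $T$, we have [16, Section 7.2]
$$
\mathbb E\mathcal Z_\kappa(TS)=\mathcal Z_\kappa(T\Psi)\prod_{z\in\kappa}(d+z),\qquad 
\mathbb E\mathcal Z_\kappa(S^{-1})=\frac{\mathcal Z_\kappa(\Psi^{-1})}{\prod_{z\in\kappa}(d-k-1-z)}. \tag{5}
$$
The tables in [11] give $\mathrm{tr}A=\mathcal Z_1$ and
$$
3\,\mathrm{tr}A^2=\mathcal Z_2-\mathcal Z_{11},\qquad 60\,\mathrm{tr}A^3=4\mathcal Z_3-9\mathcal Z_{21}+5\mathcal Z_{111},
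$$
$$
1260\,\mathrm{tr}A^4=12\mathcal Z_4-40\mathcal Z_{31}-7\mathcal Z_{22}+56\mathcal Z_{211}-21\mathcal Z_{1111}.
$$
Use these identities to write $\mathrm{tr}(A-I)^j=\sum_\kappa a_{j\kappa}\mathcal Z_\kappa(A)$, with the empty partition included. With $y=k/n$, define
$$
f_j(A)=\sum_\kappa a_{j\kappa}\mathcal Z_\kappa(A)\prod_{z\in\kappa}(1+z/n_+)^{-1},\qquad f=f_4-2y^{2/3}f_3+y^{4/3}f_2 .
$$
For positive definite $T$, the matrix $T\Psi_l$ has real eigenvalues. So (5) yields
$$
\mathbb E\{f(T\Omega_l)\mid X\}=\mathrm{tr}\big[\{(T\Psi_l-I)^2-y^{2/3}(T\Psi_l-I)\}^2\big]\ge0. \tag{6}
$$

For an $m\times p$ matrix $Y$ with column blocks $Y_l$, set $T_l=n_-(Y_l^TY_l)^{-1}$. If $Y$ is a true sample from $N(0,\Omega)$, then $T_l\Omega_l$ is similar to $n_-S^{-1}$ with $S\sim\mathrm{Wishart}_k(m,I)$. Define
$$
\mathcal S_j(w)=k^{-1}\sum_\kappa a_{j\kappa}\mathcal Z_\kappa(I_k)\,w(\kappa).
$$
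By (5), the mean $\mu_j=k^{-1}\mathbb Ef_j(T_l\Omega_l)$ is $\mathcal S_j$ applied to
$$
\prod_{z\in\kappa}\{(1+z/n_+)(1-z/n_-)\}^{-1}=1+us_1+\tfrac12u^2s_1^2+vs_2+O(n^{-3}).
$$
Here $s_i=\sum_{z\in\kappa}z^i$, $u=n_-^{-1}-n_+^{-1}$ and $v=(n_-^{-2}+n_+^{-2})/2$. Substituting the contents gives the following values.

| $w$ | $\mathcal S_2(w)$ | $\mathcal S_3(w)$ | $\mathcal S_4(w)$ |
|---|---|---|---|
| $1$ | $0$ | $0$ | $0$ |
| $s_1$ | $k+1$ | $0$ | $0$ |
| $s_2$ | $k+3$ | $k^2+3k+4$ | $0$ |
| $s_1^2$ | $k+3$ | $O(k^2)$ | $O(k^2)$ |

The remainder contributes $O(y^3)$, and $ku\le Cc_0y^{4/3}$. Therefore
$$
\mu_2\le Cc_0y^{4/3},\qquad \mu_3\ge y^2/2,\qquad \mu_4\le Cc_0^2y^{8/3}.
$$
For small $c_0$, it follows that $\mathbb Ef(T_l\Omega_l)\le-ky^{8/3}/2\le-n^{-8/3}$.

Let $\bar f$ be the average over the blocks of $f(T_l\Omega_l)1\{\|T_l\|\le2M\}$, a term being zero when $T_l$ is undefined. However $Y$ is generated, each term has second moment at most $Ck^8$.

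For a true sample, the terms are independent. The truncation has probability $O(e^{-cn_0})$, so it changes their means by an exponentially small amount. For the output of a kernel, the terms are independent given $(X,Y)$ and have nonnegative conditional means by (6).

By Chebyshev's inequality, the event $\{\bar f<-n^{-3}\}$ separates the two joint laws of $(\Omega,Y)$ with error $O(k^9n^6/p)=o(1)$. Thus the prior average of the total variation error tends to one, uniformly over kernels. This proves part a.

*Part b.* We use the second moment method, as in covariance testing [5]. Choose $c_\gamma$ so that $3c_\gamma^2=\frac12-\frac1{2+\gamma}$. Put $\varrho=c_\gamma\lambda$, $d=\lfloor p/2\rfloor$ and $s=j\lfloor p^{1-3c_\gamma^2}\rfloor$, where $j\ge1$ is a fixed integer.

For a uniform random permutation $\pi$ of $\{1,\dots,d\}$, let $A_\pi$ be the adjacency matrix of the matching $\{(i,d+\pi(i)):i\le s\}$. Then $\Omega_\pi=(I+\varrho A_\pi)^{-1}$ belongs to $\mathcal G(M,K,\omega_0)$.

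Under $N(0,I)^{\otimes n}$, the product of the likelihood ratios for $\pi$ and $\pi'$ has expectation
$$
\det(I-\varrho^2A_\pi A_{\pi'})^{-n/2}=\prod_{\mathcal C}(1-\varrho^{2|\mathcal C|})^{-n},
$$
where $\mathcal C$ runs over the cycles of $\pi^{-1}\pi'$ contained in $\{1,\dots,s\}$. Each factor is at most $1+w$, with $w=p^{2c_\gamma^2}$. Expanding the product over sets of cycles and averaging over $\pi,\pi'$ gives the bound
$$
\sum_{i=0}^s\binom si\frac{w(w+1)\cdots(w+i-1)}{d(d-1)\cdots(d-i+1)}\le(1-s/d)^{-w}\to1 .
$$
So the mixture of the data laws is within $o(1)$ of $N(0,I)^{\otimes n}$ in total variation.

In contrast, the squared length of one observation from $N(0,\Omega_\pi)$ has mean $p+2s\varrho^2/(1-\varrho^2)$ and variance $O(p)$. Since $s\varrho^2\gg p^{1/2}$, the target mixtures for $j=1,\dots,J$ concentrate on $J$ disjoint sets. Any kernel has asymptotically the same output law under all $J$ source mixtures, and this law gives one of the sets mass at most $1/J$. Hence $\liminf\mathfrak d(n,1)\ge1-1/J$ for every $J$. ∎

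## Appendix B. Proofs of technical results

### B.1. Lemma 1 and its proof

We use the following bound [20]. Let $B_i$ be complex matrices with at most $p^2$ rows and columns, let $g_i$ be independent standard normal variables, and put $v=\max(\|\sum B_i^*B_i\|,\|\sum B_iB_i^*\|)$. Then
$$
\mathbb P\Big(\Big\|\sum g_iB_i\Big\|\ge t\Big)\le2p^2e^{-t^2/(2v)}. \tag{7}
$$
In particular, the $L_k$-norm of $\|\sum g_iB_i\|$ is at most $C(kv)^{1/2}$ for $k\ge\ell$.

**Lemma 1.**

(a) *A standard normal vector in $\mathcal L$ or $\mathcal L'$, viewed as a matrix, satisfies (7) with $v\le K+1$.*

(b) *Let $G$ be a $d\times p$ standard normal matrix with $d\ge K+2q$, and let $A$ be a fixed complex $p\times p$ matrix. Then $\|\nu(GA)\|_{L_{2q}}\le Cd^{1/2}\|A\|$.*

(c) *Let $R$ have $d\in[n/2,n]$ independent $N(0,\Xi)$ rows, where $\|\Xi-tI\|=O(r)$ and $0\le t\le1$. With $\bar u$ as in Section A.2, the quadratic form $u\mapsto\|R\bar u\|_F^2-dt\|\bar u\|_F^2$ on $\mathcal L$ has norm $O(nr)$ in $L_q$.*

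*Proof.* For (a), the two sums defining $v$ are diagonal matrices with entries at most $K+1$.

For (b), we may assume that $A$ is real. Each $\|(GA)_{E_j}\|$ has mean at most $\|A\|\{d^{1/2}+(K+1)^{1/2}\}$ and is $\|A\|$-Lipschitz in $G$. Gaussian concentration and a union bound give the claim.

For (c), write $R\widehat\Omega^{-1/2}=GA$ with $\|A\|\le C$. The mean of the form is $O(nr)$. Its centered part is the operator
$$
u\mapsto\Pi\{A^T(G^TG-dI)Au\widehat\Omega^{-1}\}.
$$
Let $G'$ be an independent copy of $G$. By Jensen's inequality we may replace $dI$ by $G'^TG'$. By rotation invariance, $G^TG-G'^TG'$ has the law of $G^TG'+G'^TG$. It thus suffices to bound $u\mapsto\mathcal P\{(GA)^TG'Au\widehat\Omega^{-1}\}$.

Given $G'$, this operator is a Gaussian series. Apply it, or its adjoint, to a unit $u$ and sum the variances of the entries in $E$. In both cases the sum is at most $C(K+1)\nu(G'A)^2$, which therefore bounds $v$. By (7) and (b), the $L_q$-norm is at most $C(qKn)^{1/2}\le nr$. ∎

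### B.2. Lemma 2 and its proof

**Lemma 2.** *Let $\mathcal M$ be a continuous martingale on $[0,1]$, started at zero in a Euclidean space. Let $g$ be an independent standard normal vector in that space.*

(a) *For deterministic $Q\succeq0$, there is $\zeta\sim N(0,Q)$ that equals $\mathcal M_1+(Q-\langle\mathcal M\rangle_1)^{1/2}g$ on the event $\{\langle\mathcal M\rangle_1\preceq Q\}$.*

(b) *Let $\mathsf n$ be a fixed seminorm and $k\ge\ell$. If $\langle\mathcal M\rangle_1\preceq a^2I$ w.h.p., then $\mathsf n(\mathcal M_1)\le3a\|\mathsf n(g)\|_{L_k}$ w.h.p. Moreover, a probe satisfies $\mathsf n(Z-\Omega)\le5\tau\|\mathsf n(W)\|_{L_k}$ w.h.p.*

*Proof.* Let $t_*=1\wedge\inf\{t:\langle\mathcal M\rangle_t\not\preceq Q\}$ and $\zeta=\mathcal M_{t_*}+(Q-\langle\mathcal M\rangle_{t_*})^{1/2}g$. The process
$$
\exp\{i\langle u,\mathcal M_t\rangle+\tfrac12\langle u,\langle\mathcal M\rangle_tu\rangle\},
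$$
stopped at $t_*$, is a bounded martingale. Hence $\mathbb Ee^{i\langle u,\zeta\rangle}=e^{-\langle u,Qu\rangle/2}$, which proves (a).

For (b), take $Q=a^2I$. Jensen's inequality over $g$ gives $\mathbb E\,\mathsf n(\mathcal M_{t_*})^k\le\mathbb E\,\mathsf n(\zeta)^k$, and Markov's inequality gives the first claim.

For a probe, take $a^2=2\tau^2$. The negligible remainder in (2) is controlled by $\mathsf n(u)\le2\|u\|_F\,\mathbb E\,\mathsf n(W)$. This inequality follows from Jensen's inequality over the part of $W$ orthogonal to $u$. ∎

### B.3. Lemma 3 and its proof

Call a random polynomial $A$ *tame* if w.h.p.
$$
|A|_x\le\{p(2+\|x-\Omega\|)\}^{C\ell^3}\quad\text{for all complex }x.
$$
We apply part (e) below only to the two derivatives in Section A.2 and to $V$ in Section B.4. These are tame. Indeed, each is a time integral of a sum of at most $p^{C\ell^3}$ products of $O(\ell^3)$ affine factors, whose coefficients are bounded by $p^C$ w.h.p.

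**Lemma 3.** *Let $A$ be an operator-valued polynomial of degree at most $d$, and let $k\ge\ell$.*

(a) $\{\mathbb E_W[\partial_WA]_k^k\}^{1/k}\le d\rho^{-1}[A]_k$.

(b) *The polynomial $A^\circ(x)=d\,A(x)-\partial_{x-\Omega}A(x)$ satisfies $[A^\circ]_k\le d[A]_k$.*

(c) *If $A=DF$, then $[A]_k^*\le(d+1)[A]_k$.*

(d) *If $F(x)=A(x)g$ with $g$ standard normal, then w.h.p. $[DF]_k\le Ck^{1/2}(d+1)\rho^{-1}[A]_k^*$.*

(e) *Let $A$ be random and tame, let the event $\mathcal E$ hold w.h.p., and let $a\ge p^{-2}$. Suppose that $1_{\mathcal E}|A|_x$ has $L_q$-norm at most $a$ for each fixed complex $x$ with $\|x-\Omega\|\le r$. Then $[A]_q^*\le3a$ w.h.p. The same holds with $\|A(x)\|$ and $[A]_q$.*

*Proof.* Bernstein's inequality states that $\sup\|T'\|\le d\sup\|T\|$ for a trigonometric polynomial $T$ of degree $d$. By duality it holds for values in any Banach space, and we use it in $L_k$.

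Let $U=W_1+iW_2$, with independent copy $U'$. The maps
$$
t\mapsto A\{\Omega+\rho(U\cos t+U'\sin t)\},\qquad t\mapsto e^{idt}A(\Omega+\rho e^{-it}U)
$$
are trigonometric polynomials of degree at most $d$, with constant norm $[A]_k$. Differentiate them at zero. The second gives (b). The first gives (a), after averaging over the imaginary part of $U'$.

For (c), the symmetry of second derivatives gives, for $\|u\|_F\le1$,
$$
\|\partial_uA\|_F^2=\mathbb E_W\|(\partial_uA)W\|_F^2=\mathbb E_W\|(\partial_WA)u\|_F^2\le\mathbb E_W\|\partial_WA\|^2 .
$$
Now apply (a).

For (d), the operator $DF(x):u\mapsto\partial_uA(x)g$ is a Gaussian series. Its two variance terms in (7) are
$$
\sup_{\|u\|_F\le1}\|\partial_uA(x)\|_F^2\quad\text{and}\quad\big\|\mathbb E_W\,\partial_WA(x)\{\partial_WA(x)\}^*\big\|\le\mathbb E_W\|\partial_WA(x)\|^2 .
$$
Apply the moment form of (7), integrate over $x=\xi$ using (a), and apply Markov's inequality in $g$.

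For (e), Lemma 1(a) gives $\mathbb P(\|\xi-\Omega\|>r)\le4p^2e^{-\ell^6/16}$. By tameness and the Cauchy–Schwarz inequality, this event contributes at most $p^{C\ell^5}e^{-\ell^6/32}$ to $([A]_q^*)^q$. The $q$th root of that bound is negligible. By Fubini's theorem and Markov's inequality, the complementary event contributes at most $(ea)^q$ w.h.p. ∎

### B.4. Proof of Proposition 1

Let the row covariance be $\Omega^\eta$. We use batches of size $b=\lfloor\epsilon n/\ell^7\rfloor$. Note that $b\ge\ell^{44}K$ and $C/b\le\tau^2$. Put $\theta_0=1-M^{-2}$ and $\theta=(1+\theta_0)/2$. Throughout, $x$ is a fixed complex point with $\|x-\Omega\|\le r$.

*Part 1 (One batch).* Let $y=I-x/M$, so that $\|y\|\le\theta$, and define
$$
s(x)=M^{\eta/2}\sum_{k=0}^{\ell}\binom{\eta/2}{k}(-y)^k .
$$
Then $s(\Omega)-\Omega^{\eta/2}$ is negligible and $\|s(x)-s(\Omega)\|\le Cr$. Also $\partial_us(x)=\sum c_{ij}y^iuy^j$ with $|c_{ij}|\le C$.

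Let $Y$ be a batch, let $S=Y^TY/b$, and let $\beta$ be an independent matrix of standard Brownian bridges. Then $Y_t=tY+\beta_t\Omega^{\eta/2}$ is a Brownian motion with row covariance $\Omega^\eta$.

Fix a real $p\times p$ matrix $U$. The matrix $\mathcal P\{(S-\Omega^\eta)U\}$ is the terminal value of the martingale $\mathcal P\{(Y_t^TY_t/b-t\Omega^\eta)U\}$. By Itô's formula, its terminal bracket is $\int_0^1\mathcal B_t^T\mathcal B_t\,dt$, where
$$
\mathcal B_tv=b^{-1}Y_t(vU^T+Uv^T)\Omega^{\eta/2},\qquad v\in\mathcal L'.
$$
Replace both occurrences of $\Omega^{\eta/2}$, including the one in $Y_t$, by $s(x)$. This defines the observable polynomials $Y_t(x)$, $\mathcal B_t(x)$ and $V_U(x)=\int_0^1\mathcal B_t(x)^T\mathcal B_t(x)dt$. The last has degree at most $4\ell$. W.h.p., $V_U(\Omega)$ differs from the true bracket by a negligible multiple of $\|U\|^2$.

Summing over the standard basis of $\mathcal L'$ shows that the maps $v\mapsto AvB$ and $v\mapsto Av^TB$ have Frobenius norm at most
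$$
(K+1)^{1/2}\min\{\|A\|_F\|B\|,\ \nu(A)\|B\|_F\}. \tag{8}
$$
Moreover, $\|\partial_us\|_F\le C\|u\|_F$, and (1) gives $\|\beta_t\partial_us\|_F\le C\sum_i\nu(\beta_ty^i)\|u\|_F$. Since $\rho K^{1/2}\le r$, we obtain from (1) and (8) that
$$
|\mathcal B_t|_x\le Cb^{-1}\Big\{\nu(Y_t(x)U)+\|U\|\,\nu(Y_t(x))+\|U\|\sum_i\nu(\beta_ty^i)\Big\}.
$$
Lemma 1(b) now gives
$$
\big\|\,|V_U|_x\big\|_{L_q}\le C\|U\|^2/b. \tag{9}
$$
The norm of the true bracket obeys the same bound.

If $\eta=1$, take $Z=\mathcal P(S)$ and $V=\Pi V_I\Pi$. This is a probe by (9) and Lemma 3(e).

*Part 2 (The graphical model).* Let $\eta=-1$ and $\Sigma=\Omega^{-1}$. We run a stochastic version of the Richardson iteration [10]. Take $\ell$ independent batches with sample covariances $S_0,\dots,S_{\ell-1}$, and set
$$
U_0=0,\qquad U_{k+1}=U_k-M^{-1}\mathcal P(S_kU_k-I).
$$
Define $\mathcal Av=\mathcal P\{(I-\Sigma/M)v\}$ on $\mathcal L'$. Since $\Sigma\Omega=I$,
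$$
U_k-\Omega=-\mathcal A^k\Omega-M^{-1}\sum_{i<k}\mathcal A^{k-1-i}\,\mathcal P\{(S_i-\Sigma)U_i\}. \tag{10}
$$

The operator $\mathcal A$ is symmetric and contracts each column by the factor $\theta_0$. A matrix in $\mathcal L'$ has operator norm at most $(K+1)^{1/2}$ times its largest column norm. Thus $\|\mathcal A^k\Omega\|\le M(K+1)^{1/2}\theta_0^k$.

To each summand in (10), apply the bracket bound (9) and Lemmas 2(b) and 1(a), conditionally on $U_i$. W.h.p., for all $k\le\ell$,
$$
\|U_k\|\le M+M(K+1)^{1/2}\theta_0^k+C(K\ell/b)^{1/2}\sum_{i<k}\theta_0^{k-1-i}\|U_i\| .
$$
Because $K\ell/b\to0$, induction gives
$$
\|U_k\|\le2M\{1+(K+1)^{1/2}\theta^k\},\qquad k\le\ell. \tag{11}
$$

Let $\mathcal A(x)$ be $\mathcal A$ with $\Sigma$ replaced by $s(x)^2$. By (8), $|\mathcal A|_x\le\theta_0+Cr\le\theta$. Set
$$
Z=\Pi U_\ell,\qquad V(x)=M^{-2}\sum_{k<\ell}\Pi\,\mathcal A(x)^{\ell-1-k}\,V_{U_k}(x)\,\mathcal A(x)^{\ell-1-k}\,\Pi ,
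$$
where $V_{U_k}$ uses batch $k$. The degree of $V$ is $O(\ell^2)$.

Concatenate the martingales in (10) for $k=\ell$ and project by $\Pi$. Since $\mathcal A^\ell\Omega$ is negligible, the first two requirements in (2) hold.

Finally, let $\mathcal E$ be the event (11). Batch $k$ is independent of $U_k$, so (9) applies term by term and gives
$$
\big\|1_{\mathcal E}|V|_x\big\|_{L_q}\le Cb^{-1}\sum_{k<\ell}\theta^{2(\ell-1-k)}(1+K\theta^{2k})\le Cb^{-1}(1+K\ell\theta^{2\ell})\le C/b .
$$
Lemma 3(e) gives the last requirement in (2). ∎

### B.5. Proof of Proposition 2

By scaling, take $\Lambda=1$. Put $\sigma_0=6\tau$, and write $(1-z)^{1/2}=\sum_kc_kz^k$, where $|c_k|\le1$.

*Part 1 (The algorithm).* Maintain polynomials $F_0,\dots,F_\ell$. Initially $F_1=F$ and the others are zero. Run rounds $w=1,\dots,\ell$. Round $w$ consists of the steps $j=w\ell^3,\dots,1$, in decreasing order.

At each step, take a fresh probe $(Z,V)$ and a fresh standard normal vector $g$ in the target space. Compute
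$$
J=j^{-1}DF_w,\qquad \Gamma=\sigma_0^{-2}JVJ^T,
$$
and make the updates
$$
F_w(x)\leftarrow F_w(x)+J(x)(Z-x), \tag{12}
$$
$$
F_{k(2w+1)}(x)\leftarrow F_{k(2w+1)}(x)+\sigma_0c_k\Gamma(x)^kg,\qquad 0\le k\le\ell/(2w+1). \tag{13}
$$

Update (13) preserves the bounds $\deg F_v\le v\ell^3$, and it affects only $v=0$ and $v>w$. By Euler's identity for homogeneous polynomials, (12) lowers the degree bound of $F_w$ from $j$ to $j-1$. The total number of steps is $N_0\le\ell^5$, and at the end every $F_v$ is constant.

Return $\sum_vF_v$ plus independent $N(0,(\sigma^2-N_0\sigma_0^2)I)$ noise. Here $N_0\sigma_0^2\le\sigma^2/2$. The algorithm makes no use of $\Omega$.

*Part 2 (Decay of the slopes).* We claim that w.h.p. $[DF_w]_{q/w}$ is at most $2^{1-w}$ at the start of round $w$, and at most $2^{2-w}$ throughout that round. We argue by induction over the steps, conditioning on the past. All exponents $q/w$ are at least $\ell$, so Lemmas 2 and 3 apply.

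At step $j$, the polynomial $A=DF_w$ has degree at most $j-1$. Update (12) replaces it by
$$
j^{-1}\{(j-1)A-\partial_{x-\Omega}A\}+j^{-1}\partial_{Z-\Omega}A .
$$
Bound the first term by Lemma 3(b). For the second, use Lemma 2(b) with the seminorm $u\mapsto[\partial_uA]_{q/w}$, followed by Lemma 3(a). W.h.p., $[DF_w]_{q/w}$ grows by a factor of at most $1+5\tau/\rho=1+5\ell^{-11}$. A round has at most $\ell^4$ steps, so the total factor is below two.

Next, Lemma 3(c) gives $[J]^*_{q/w}\le[DF_w]_{q/w}\le2^{2-w}$. For $k\ge1$ and $v=k(2w+1)\le\ell$, Hölder's inequality and (2) give
$$
[\Gamma^k]^*_{q/v}\le\big(\sigma_0^{-2}\,2^{4-2w}\tau^2\big)^k\le2^{-v}.
$$
The vector $g$ is independent of $\Gamma$. By Lemma 3(d), update (13) therefore increases $[DF_v]_{q/v}$ by at most
$$
C\sigma_0\,q^{1/2}\ell^4\rho^{-1}2^{-v}\le C\ell^{-6}2^{-v}
$$
w.h.p. Summing over at most $\ell^5$ steps shows that $[DF_v]_{q/v}\le2^{1-v}$ when round $v$ starts. A union bound completes the induction.

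*Part 3 (The law of the output).* We track $\sum_vF_v(\Omega)$, which starts at $F(\Omega)$. One step increases it by
$$
J(\Omega)(Z-\Omega)+\sigma_0\sum_{k\le\ell/(2w+1)}c_k\Gamma(\Omega)^kg. \tag{14}
$$
By Part 2, w.h.p. $\|\Gamma(\Omega)\|\le2^{-2w-1}$. The omitted tail of the series then has norm at most $2^{1-\ell}$. The map $A\mapsto(I-A)^{1/2}$ is Lipschitz on $\{\|A\|\le1/2\}$. By (2), w.h.p. the increment (14) is thus at negligible distance from
$$
J(\Omega)\mathcal M_1+\big\{\sigma_0^2I-J(\Omega)\langle\mathcal M\rangle_1J(\Omega)^T\big\}^{1/2}g .
$$

Given the past, $J(\Omega)$ is fixed. By Lemma 2(a), the last display equals w.h.p. a vector whose conditional law is exactly $N(0,\sigma_0^2I)$. These vectors are therefore independent across steps.

The final constant $\sum_vF_v$ is thus coupled, w.h.p. and within a negligible distance, to a vector with law $N(F(\Omega),N_0\sigma_0^2I)$. The noise added at the end has variance at least $\sigma^2/2\ge1/n$. It converts this coupling into a negligible bound in total variation. ∎

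### B.6. Lemma 4 and its proof

**Lemma 4.** *Under Conditions 1–2, the support $E$ can be recovered in either model with probability $1-O(p^{-\delta})$.*

*Proof.* This is standard, and here the constants may depend on $\delta$. In the covariance model, threshold the off-diagonal sample covariances at $C_0\lambda/2$, as in [1].

In the graphical model, regress each node on the others. Choose the set $S$ with $|S|\le K$ that minimizes $\mathrm{RSS}(S)+C_1|S|\log p$. Let $S_*$ be the true neighborhood, and put $a_1=|S\setminus S_*|$ and $a_2=|S_*\setminus S|$. The nonzero regression coefficients have magnitude at least $\omega_0/M$. The regression error is independent of the design and has variance at most $M$.

Let $\Pi_S$ denote projection onto the columns in $S$. With probability $1-O(p^{-\delta})$, the following two statements hold for all nodes and all $S$.

- Every set of at most $2K$ columns has squared singular values at least $n/(4M)$.
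- The images of the error vector under $\Pi_{S\cup S_*}-\Pi_S$ and $\Pi_{S\cup S_*}-\Pi_{S_*}$ have squared length at most $C(a_1+a_2)\log p$.

The second statement follows from chi-squared tails, since at most $p^{a}$ sets have $a_1+a_2=a$. On this event,
$$
\mathrm{RSS}(S)-\mathrm{RSS}(S_*)\ge\frac{na_2\omega_0^2}{8M^3}-2C(a_1+a_2)\log p .
$$
With $C_1=3C$ and $C_0$ large, $S_*$ is the unique minimizer. ∎
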